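# A Large Closed Queueing Network with One FIFO Bottleneck Station: Sawtooth Waves and an Inverse-Time Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers a closed network of $r$ infinite-server stations and $k$ client stations with autonomous service. All units start in the server stations. One client station is a bottleneck and serves in order of arrival. The number of units tends to infinity, and then so does a parameter $L$ proportional to the traffic intensity of the bottleneck. With one server station, the limiting loads of the other client stations are known to settle monotonically and exponentially. We show that this fails for $r\ge2$ server stations whose units visit the bottleneck at distinct rates. For $L^2\ll t\ll L^3$ the deviation of the class throughputs from equilibrium is, in mean square, a sum of $r-1$ explicit sawtooth waves with amplitudes proportional to $L^2/t$. At times of order $L^3$ the waves become logarithmic derivatives of a theta function. This gives sharp lower bounds for the settling time and for the error of any monotone formula for the non-bottleneck loads.

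## 1. Introduction

### 1.1. The model and motivation

The network has $r$ *server stations* and $k$ *client stations*. At time 0 server station $i$ holds all $N_i$ units of class $i$. We put $N=N_1+\dots+N_r$ and assume that $N_i/N\to\alpha_i>0$. Each unit in server station $i$ moves to client station $j$ at rate $\lambda_{i,j}$, and goes back after its service there.

Service in the client stations is *autonomous*: station $j$ releases one unit, if it has any, at each epoch of a point process $S_j(t)=S_j^0(Nt)$. The spacings of $S_j^0$ are positive, stationary and ergodic, with mean $1/\mu_j$. These processes are independent of the exponential clocks of the server stations. Let $Q_j(t)$ be the queue length in client station $j$, and let
$$\varrho_j=\frac1{\mu_j}\sum_i\lambda_{i,j}\alpha_i .$$
We assume throughout that

- $\varrho_j<1$ for $j<k$, and $\varrho_k>1$;
- the bottleneck station $k$ serves in order of arrival (FIFO).

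As the bottleneck fills, it withdraws units from the rest of the network. The load of a station $j<k$ therefore becomes a function $\rho_j(t)$ of time. We ask how simple this function can be and how soon it settles.

### 1.2. Earlier work and the goal of the paper

Kogan and Liptser [11] solved the Markovian problem with $r=1$, and Abramov [1] extended the solution to autonomous service. The present model comes from Abramov [2], where the order of service is not specified. Theorem 1.1 of [2] gives the load in the form
$$\rho_j(t)=\varrho_j[1-b_jq(t)],\qquad q(t)=(1-\varrho_k^{-1})(1-e^{-\varrho_k\mu_kt}),\tag{1.1}$$
with constants $b_j$ determined by the connections of the network. The derivation shares service among the classes in proportion to their current arrival rates. Under FIFO it is shared according to past arrival rates, and (1.1) is in general incorrect (Remark 2.1). Our goal is to determine whether any formula of this kind can replace it.

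Large multiclass closed networks are better understood in equilibrium; see Berger, Bregman and Kogan [4] and Anselmi, D'Auria and Walton [3]. The latter also prove convergence to equilibrium of the fluid model under processor sharing. Bramson [5] proved convergence for open FIFO fluid models of Kelly type, and the entropy in Section 3 is an adaptation of his. Tang *et al.* [14] studied oscillating flow rates in models of window flow control. We know of no earlier result giving the nonlinear decay law or the transient profile of the present network.

The profiles that we find are classical for conservation laws. Decay of periodic solutions like $1/t$, and convergence to a sawtooth, were studied by Lax [12] for one equation and by Glimm and Lax [9] and Dafermos [8] for two. We use the transformation of Hopf [10] and Cole [7], and the variational idea of the Hopf–Lax formula. Averaging between waves of different speeds is familiar from weakly nonlinear asymptotics [13], and our linear coordinates are of the kind used for the systems of Temple [15]. Those results concern partial differential equations and are not applied here. We treat a state-dependent delay equation with any number of classes, started far from equilibrium. The main new tool is an exact exponential Lyapunov functional, (3.5), together with its perturbations.

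### 1.3. The main result and its consequences

We first identify the load. Put $L_i=\alpha_i/\mu_k$ and consider the system
$$A_i'=\lambda_{i,k}(L_i-A_i+D_i),\qquad D(T(t))=A(t),\qquad T=\sum_iA_i.\tag{1.2}$$
Here $A$ and $D$ are continuous vector functions with nondecreasing coordinates, $A(0)=0$, $0\le D\le A$ and $\sum_iD_i(t)=t$.

**Proposition 1.1.** System (1.2) has a unique solution. The numbers of class $i$ arrivals to and departures from station $k$, divided by $\mu_kN$, converge to $A_i$ and $D_i$ locally uniformly in probability. For $j<k$ put
$$\rho_j(t)=\frac{\mu_k}{\mu_j}\sum_i\lambda_{i,j}\,[L_i-A_i(t)+D_i(t)].$$
Then, as $N\to\infty$, for $t>0$ and $l=0,1,\dots$,
$$\frac1{\mu_jN}\,\mathbb E\int_0^t\mathbf I\{Q_j(s-)>0\}\,dS_j(s)=\int_0^t\rho_j(s)\,ds+o(1),$$
$$\frac1{\mu_jN}\,\mathbb E\int_0^t\mathbf I\{Q_j(s-)=l+1\}\,dS_j(s)=\int_0^t\rho_j(s)\,\mathbb P\{Q_j(s)=l\}\,ds+o(1).$$

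Thus the queue-length relations of [2] hold in integrated form, with a different load. In the rest of the paper we assume that

- $r\ge2$, and the numbers $\alpha_i$ and $\lambda_{i,j}$ are fixed;
- the numbers $m_i=1/\lambda_{i,k}$ satisfy $m_1<\dots<m_r<\infty$;
- $L=\sum_iL_i\to\infty$, that is, $\mu_k\to0$. Note that $\varrho_k=L\sum_i\alpha_i/m_i$.

Any network with at least two distinct positive rates $\lambda_{i,k}$ reduces to this case. A class with $\lambda_{i,k}=0$ drops out of (1.2) and adds a constant to $\rho_j$. Classes with equal $\lambda_{i,k}$ can be merged, since by uniqueness they have the same $A_i/\alpha_i$ and $D_i/\alpha_i$.

Let $y_i=A_i'$, the rate at which class $i$ enters the bottleneck as a fraction of its capacity. Then
$$\rho_j(t)=\frac{\mu_k}{\mu_j}\sum_i\lambda_{i,j}m_iy_i(t).\tag{1.3}$$
The equilibrium waiting time $w>0$ and throughputs $p_i$ are determined by
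$$p_i=\frac{L_i}{m_i+w},\qquad\sum_ip_i=1.$$
Hence $w=L-\sum_im_ip_i$ and $p_i\to\alpha_i$. The equation $\sum_ip_i/(m_i-\zeta)=0$ has exactly one root $\zeta_\nu$ in each interval $(m_\nu,m_{\nu+1})$. For $\nu=1,\dots,r-1$ put
$$P_\nu=w+\zeta_\nu,\qquad\frac1{\kappa_\nu}=\sum_i\frac{p_i}{(m_i-\zeta_\nu)^2},\qquad\sigma_\nu^2=\zeta_\nu^2+2\kappa_\nu .$$
For $s>0$ let
$$\vartheta(x,s)=\frac1{\sqrt{2\pi s}}\sum_{n\in\mathbb Z}e^{-(x-n)^2/(2s)},\qquad\operatorname{saw}(x,s)=-s\,\frac{\partial}{\partial x}\log\vartheta(x,s),$$
and let $\operatorname{saw}(x,0)$ be $x$ minus the nearest integer. The function $\operatorname{saw}$ is bounded. As $s\to0$ it tends to $\operatorname{saw}(x,0)$ uniformly away from the half-integers. As $s\to\infty$ it tends to 0 uniformly, by the Fourier series of $\vartheta$.

**Theorem 1.2.** Under the above assumptions, define
$$\widetilde y_i(t)=p_i\Big[1+\frac{L^2}{2t}\sum_{\nu=1}^{r-1}\frac{\operatorname{saw}(t/P_\nu,\ \sigma_\nu^2t/L^3)}{\zeta_\nu-m_i}\Big].$$
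If $t=t(L)$ and $t/L^2\to\infty$, then
$$\Big(\frac1L\int_t^{t+L}|y(s)-\widetilde y(s)|^2ds\Big)^{1/2}=o\Big(\frac{L^2}t+\frac1L\Big).$$

The error is of smaller order than the waves whenever $t=O(L^3)$. At later times the theorem says only that the deviation from $p$ is $o(1/L)$.

The first corollary shows that no choice of constants repairs (1.1). Let $j<k$ be a station with $\varrho_j>0$, let $\bar\rho_j$ be the value of (1.3) at $y=p$, and put
$$c_{j,\nu}=\lim_{L\to\infty}\ \frac{\sum_i\lambda_{i,j}m_ip_i/(\zeta_\nu-m_i)}{\sum_i\lambda_{i,j}m_ip_i}.$$
For fixed $\mu_j$ the load $\bar\rho_j$ is of order $1/L$, so we measure relative errors.

**Corollary 1.3.** If $t/L^2\to\infty$ and $t/L^3\to0$, then
$$\inf_{g\text{ monotone}}\ \frac1t\int_t^{2t}\Big(\frac{\rho_j(s)-g(s)}{\bar\rho_j}\Big)^2ds=\Big(\frac1{96}\sum_\nu c_{j,\nu}^2+o(1)\Big)\frac{L^4}{t^2}.$$
The constant $g=\bar\rho_j$ attains this asymptotic value. The sum is positive unless $\lambda_{i,j}/\lambda_{i,k}$ is the same for all $i$.

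The second corollary gives the settling time. Put
$$X(t)=\Big(\frac1L\int_t^{t+L}\sum_i\frac{(y_i-p_i)^2}{p_i}\,ds\Big)^{1/2},\qquad t_\delta=\sup\{t:X(t)>\delta\}.$$

**Corollary 1.4.** If $\delta=\delta(L)\to0$ and $\delta L\to\infty$, then
$$t_\delta\sim\frac{\Gamma L^2}{\delta},\qquad\Gamma=\lim_{L\to\infty}\Big(\frac1{48}\sum_\nu\frac1{\kappa_\nu}\Big)^{1/2}.$$
If $\delta L$ has a finite positive limit, then $t_\delta$ is of exact order $L^3$.

### 1.4. Discussion of the main result on an example

With one server station, $y(t)=1+(\varrho_k-1)e^{-t/m_1}$, and so $t_\delta\le m_1\log(\varrho_k/\delta)$.

Now take two server stations with $\alpha_1=\alpha_2=1/2$, $m_1=1$ and $m_2=3$. Let each non-bottleneck station be connected with just one of them, as in Figure 1.5 of [2]. Then $L=3\varrho_k/2$, $\zeta_1\to2$, $\kappa_1\to1$ and $\sigma_1^2\to6$. In the sense of Theorem 1.2,
$$\frac{\rho_j(t)}{\bar\rho_j}\approx1\pm\frac{L^2}{2t}\operatorname{saw}\Big(\frac t{P_1},\frac{6t}{L^3}\Big),$$
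with the plus sign for clients of the first server station. In the first range of Corollary 1.4 the settling time is asymptotic to $L^2/(\sqrt{48}\,\delta)$.

The following picture is only an intuitive explanation. Almost all units stand in the bottleneck queue, which turns over in a time close to $L$. A unit can overtake others only during its short stay in a server station. Fast units therefore gain slowly on slow ones, and fronts form between the classes, as in road traffic. These fronts are the jumps of the sawtooth. The randomness of the stays needs about $L^2$ turns to smooth them out.

### 1.5. Organization of the paper

Section 2 proves Proposition 1.1. Section 3 introduces coordinates for the waves and bounds their amplitude. Section 4 finds their position, and Section 5 their shape. Section 6 proves the main result and the corollaries. Two calculations are placed in the appendices.

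## 2. Queue-length processes and reduction to a delay equation

**Proof of Proposition 1.1.** Let $V_i(t)\le N_i$ be the number of units in server station $i$. The number of transfers from $i$ to $j$, less $\lambda_{i,j}\int_0^tV_i\,ds$, is a martingale with second moment $O(N)$. By the ergodic theorem, $S_j(t)/N\to\mu_jt$ locally uniformly.

By Skorokhod reflection, $Q_j(t)$ is the maximum over $s\le t$ of the number of arrivals in $(s,t]$ less $S_j(t)-S_j(s)$. For $j<k$ we have $\varrho_j<1$, so Doob's inequality gives $Q_j/N\to0$ locally uniformly in probability.

The normalized arrival and departure vectors of station $k$ are tight, and their limit points $(A,D)$ are Lipschitz and satisfy the first equation of (1.2). The content $\bar q=\sum_i(A_i-D_i)$ satisfies
$$\bar q\,'\ge\varrho_k-1-\bar q\max_i\lambda_{i,k}$$
almost everywhere. It is therefore positive for $t>0$, whence $\sum_iD_i(t)=t$. Under FIFO, the $\ell^1$ distance between the arrival vector at one time and the departure vector at another is the absolute difference of their totals. This gives $D(T(t))=A(t)$.

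Let $(A^*,D^*)$ be another solution. Given $t$, choose $s,s^*\le t$ with $T(s)=T^*(s^*)=t$. Then
$$|D(t)-D^*(t)|_1\le|A(s)-A^*(s)|_1+|T^*(s)-T(s)|\le2|A(s)-A^*(s)|_1.$$
Gronwall's lemma gives uniqueness, and hence convergence.

The arrival intensity of station $j<k$, divided by $\mu_jN$, now converges boundedly in probability to $\rho_j$. The first relation follows because departures equal arrivals less $Q_j$. The second follows because the number of arrivals finding $l$ units and the number of service epochs finding $l+1$ units differ by at most one; this is the crossing argument of [1, 2]. ∎

**Remark 2.1.** The limit of $Q_k(t)/N$ is $\mu_k(T(t)-t)$. Since $D'(0)=A'(0)/\varrho_k$, its second derivative at 0 is $-(1-\varrho_k^{-1})\sum_i\alpha_i\lambda_{i,k}^2$. In [2] the limit is said to be $q(t)$, for which $q''(0)=-(1-\varrho_k^{-1})(\sum_i\alpha_i\lambda_{i,k})^2$. The two agree only if all $\lambda_{i,k}$ are equal.

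## 3. Entropy and an upper bound for the amplitude

From now on $L$ is large, and $c$ and $K$ denote positive constants independent of $L$. The numbers $\zeta_\nu,\kappa_\nu,\sigma_\nu$ have positive limits, and the $\zeta_\nu$ stay away from the $m_i$. In limiting equations we use the same letters for the limits. The periods $P_\nu=L+O(1)$ always keep their exact values.

Put $d=D'$, $Y=T'$, $M=\operatorname{diag}(m_i)$ and $\mathbf L=(L_1,\dots,L_r)$. By (1.2),
$$D+\mathbf L=A+My,\qquad My'=d-y,\qquad d(T(t))=y(t)/Y(t).\tag{3.1}$$
Since $0\le d_i\le1$, we have $0\le y_i-L_ie^{-t/m_i}/m_i\le1$. In particular $Y>0$, and (3.1) shows that $y$ and $d$ are continuously differentiable. Moreover,
$$\Big(\sum_im_iy_i\Big)'=1-Y\ge1-\frac1{m_1}\sum_im_iy_i,$$
so $\sum_im_iy_i\ge m_1$. Thus, for $t\ge t_0:=\sqrt L$,
$$y_i\le2,\qquad Y\ge m_1/m_r .$$
Unless stated otherwise, $t\ge t_0$ below. The *window* $W(t)=[t,T(t)]$ has length $L-\sum_im_iy_i\in[L-K,L]$.

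Let $R(a,b)=a\log(a/b)-a+b$, and define
$$H(t)=\sum_im_iR(y_i(t),p_i)+\int_{W(t)}\sum_iR(d_i(s),p_i)\,ds.$$
Then $H(t)$ is comparable with $|y(t)-p|^2+\int_{W(t)}|d-p|^2$, and $H\le KL$. Differentiating with the help of (3.1) gives
$$H'=-\sum_iR(d_i,y_i)-R(Y,1)\le-c|y'|^2.\tag{3.2}$$
Three consecutive windows cover $[t,t+2L]$, so
$$|y(t)-p|^2+\int_t^{t+2L}\big(|d-p|^2+|y-p|^2\big)+\int_t^\infty|y'|^2\le KH(t).\tag{3.3}$$

For each $\nu$ introduce the linear forms
$$\ell_\nu(v)=\sum_i\frac{v_i}{m_i-\zeta_\nu},\qquad\eta_\nu(v)=\kappa_\nu\sum_i\frac{v_i}{(m_i-\zeta_\nu)^2}.$$
By partial fractions, the $r-1$ vectors $(p_i/(m_i-\zeta_\nu))_i$ are orthogonal to one another and to $p$ in the inner product with weights $1/p_i$. Hence, whenever $\sum_iv_i=0$,
$$v_i=\sum_\nu\frac{\kappa_\nu\ell_\nu(v)\,p_i}{m_i-\zeta_\nu},\qquad\sum_i\frac{v_i^2}{p_i}=\sum_\nu\kappa_\nu\ell_\nu(v)^2,\qquad\sum_im_iv_i=\sum_\nu\kappa_\nu\ell_\nu(v).\tag{3.4}$$

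We omit the index $\nu$ when it is fixed. We have $\ell(p)=0$ and $\eta(p)=1$. Since $L_i=p_i(m_i-\zeta+P)$, we also have $\ell(\mathbf L)=1$ and $\eta(\mathbf L)=P$. Put
$$\psi=\ell(D),\qquad z=\eta(D),\qquad\widehat\psi=\ell(A),\qquad\widehat z=\eta(A).$$
Applying the two forms to the first equation of (3.1) gives
$$\psi+1=\widehat\psi+Y+\zeta\ell(y),\qquad z+P=\widehat z+\Delta,\qquad\Delta:=\eta(My)=\kappa\ell(y)+\zeta\eta(y).$$
The quantities $z'$, $\widehat z\,'$ and $\Delta$ lie in $[c,K]$. The first of these identities yields
$$\frac d{dt}\Big[\zeta e^{\widehat\psi(t)}+\int_{W(t)}e^{\psi(s)}ds\Big]=e^{\widehat\psi}(1+\psi-\widehat\psi)-e^\psi\le0.\tag{3.5}$$

Define the $C^2$ function $U$ by $U(z(t))=\psi(t)$. Since $A=D\circ T$, we also have $U(\widehat z)=\widehat\psi$ and $U'(\widehat z)=\ell(y)/\eta(y)$. In particular, $|U''(\widehat z(t))|\le K|y'(t)|$. Expand $U$ about $\widehat z$ and use $1-Y=\sum_im_iy_i'$. For $z=z(t)$ and $|a|\le c$ this gives the basic identity
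$$U(z+P+a)-U(z)=\frac{\kappa\ell(y)^2+a\ell(y)}{\eta(y)}+\sum_im_iy_i'+\int_0^{\Delta+a}vU''(z+P+a-v)\,dv.\tag{3.6}$$
The last two terms are $O(E(t))$, where
$$E(t)=|y'(t)|+\int_t^{t+K}|y'|,\qquad\int_t^\infty E^2\le KH(t).$$
Integrate (3.6) with $a=0$ from $z_1=z(t_1)$ to $z_2=z(t_2)$. Since $dz=\eta(d)\,dt$ and $d-y=My'$, we obtain
$$\int_{z_2}^{z_2+P}U-\int_{z_1}^{z_1+P}U=\kappa\int_{t_1}^{t_2}\psi'^2+O\Big(\sqrt{(t_2-t_1)H(t_1)}\Big).\tag{3.7}$$

**Lemma 3.1.** For every fixed $B$, we have $H(t)\le KL^5/t^2$ for $L^2\le t\le BL^3$.

**Proof.** By (3.5), $\min_{W(2t)}\psi\le\max_{W(t)}\psi+K$. By (3.3), $\psi$ oscillates by at most $K\sqrt{LH(t)}$ on each of the intervals $[t,t+2L]$ and $[2t,2t+2L]$. Apply (3.7) with $t_1=t$ and $t_2=2t$, and sum over $\nu$ using (3.4). This gives
$$\int_t^{2t}|d-p|^2\le K\big(L^{3/2}\sqrt{H(t)}+L\big).$$
On the other hand, integrating $H(2t)\le H(s)$ over $t\le s\le2t-L$ gives
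$$tH(2t)\le KL\int_t^{2t}|d-p|^2+KH(t).$$
Hence $f(t)=t^2H(t)/L^5$ satisfies $f(2t)\le K(\sqrt{f(t)}+1)$. Since $f\le K$ on $[L^2,2L^2]$, it remains bounded. ∎

## 4. Comparison inequalities and the position of the waves

A *scale* is a number $\Theta\in[L^2,L^3]$. With it we associate
$$\varepsilon=L^2/\Theta,\qquad\Lambda=\varepsilon L\ge1.$$
A *range* is an interval $[b\Theta,B\Theta]$ with fixed $0<b<B$, on which constants may depend. When $\Theta=L^2$ we also allow the left end to be $z_0=z(t_0)$. Since $ct\le z(t)\le Kt$, ranges may be taken in either variable.

On a range $H\le KL\varepsilon^2$. Therefore, for $0\le v\le P$,
$$|U(z+v)-U(z)|\le K\min\{v,\ \Lambda\sqrt{v/L}\},\tag{4.1}$$
and the integrals over a range satisfy
$$\int E^2\le KL\varepsilon^2,\qquad\int|y-p|^2\le K\Theta\varepsilon^2.\tag{4.2}$$

**Lemma 4.1.** Let $|a|\le c$ and $0<\delta\le1/2$, and let $n\ge0$ be an integer. If $z$ and $z+n(P+a)$ lie in a range, then
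$$U(z+n(P+a))\ge U(z)-\frac{na^2}{4\kappa}-K\Lambda\sqrt\delta-K\frac{\sqrt\Lambda+La^2}{\sqrt\delta}.$$

**Proof.** The right side of (3.6) is at least $-a^2/(4\kappa)-Ka^2|y-p|-KE$. Sum this bound over $n$ steps, and average the starting point over $[z,z+\delta L]$. By (4.1), the averaging changes the two end values by at most $K\Lambda\sqrt\delta$.

The errors are integrated over disjoint intervals of total length at most $K\delta\Theta$. By (4.2) and the Cauchy–Schwarz inequality, they contribute at most
$$\frac K{\delta L}\sqrt{\delta\Theta}\,\big(\varepsilon\sqrt L+a^2\varepsilon\sqrt\Theta\big)=K\frac{\sqrt\Lambda+La^2}{\sqrt\delta}.\qquad∎$$

For a function $\phi(x,\tau)$ of period 1 in $x$, write
$$\Phi(z)=\Lambda\phi(z/P,z/\Theta),\qquad\mathcal M(z,\Phi)=\max_{[z,z+P]}(U+\Phi),\qquad\mathcal M(z)=\mathcal M(z,0).$$

**Lemma 4.2.** There are constants $c_0,K_0>0$ with the following properties. Let $z_1\le z_2$, and let $[z_1,z_2+P]$ lie in a range. The conditions on $\phi$ are imposed for the corresponding values of $\tau$.

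(a) If $\|\phi\|_{C^2}\le c_0$ and $\phi_\tau+K_0\phi_x^2\le0$, then
$$\mathcal M(z_2,\Phi)\le\mathcal M(z_1,\Phi)+K+2\log\Lambda.$$

(b) Suppose that $\varepsilon\to0$ and $\Lambda\to\infty$. If $\phi$ is a fixed smooth function with $\phi_\tau+\kappa\phi_x^2\le0$, then, uniformly in $z_1$ and $z_2$,
$$\mathcal M(z_2,\Phi)\le\mathcal M(z_1,\Phi)+o(\Lambda).$$

The proof perturbs (3.5) and is given in Appendix A.

Take $\phi=0$ in part (a). Also apply Lemma 4.1 at a point of maximum, with $a=0$ and $\delta=\Lambda^{-1/2}/2$. Together these show that, within a range,
$$|\mathcal M(z_2)-\mathcal M(z_1)|\le K\Lambda^{3/4}.\tag{4.3}$$
Thus, for large $\Lambda$, the maximum of $U$ changes much less than the bound $K\Lambda$ on its oscillation. This allows us to follow the point of maximum through all scales.

Let $\|x\|$ be the distance from $x$ to the integers, and let $g_\delta(x)=(\sin^2\pi x-\delta)_+^3$.

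**Lemma 4.3.** There are $c_1,K>0$ such that, for every scale $\Theta$ and all $z\in[\Theta,\Theta+P]$,
$$U(z)\le\mathcal M(\Theta)-c_1\Lambda\,g_\delta(z/P),\qquad\delta=K\Lambda^{-1/12}.\tag{4.4}$$
Moreover, if $\Theta/L^2\to\infty$, then $z(t)=t+o(L)$ uniformly on every range.

**Proof.** *The first turn.* For $0\le s\le t_0$ we have $0\le D_i(s)\le\sqrt L$, and hence $A_i(s)=L_i(1-e^{-s/m_i})+O(\sqrt L)$. Since $\ell(\mathbf L)=1$,
$$\widehat\psi(s)=-\sum_iL_i\,\frac{e^{-s/m_i}-e^{-s/\zeta}}{m_i-\zeta}+O(\sqrt L).$$
Every term of the sum is nonnegative, and the last is at least $cL\min(s,1)e^{-s/m_r}$.

Since $\eta(\mathbf L)=P$, the ratio $\widehat z(s)/P$ is within $KL^{-1/2}$ of a convex combination of the numbers $1-e^{-s/m_i}$. Therefore
$$\|\widehat z(s)/P\|\le K\min(s,1)e^{-s/m_r}+KL^{-1/2}.$$
The values $\widehat z(s)$ cover $[z_0,z_0+P]$, apart from an end piece of bounded length. Thus
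$$U(z)\le K\sqrt L-cL\|z/P\|\qquad(z_0\le z\le z_0+P).\tag{4.5}$$
Also $U(z_0)\ge-K\sqrt L$. Summing (4.3) over the scales $2^nL^2$ now gives
$$|\mathcal M(z)|\le KL^{3/4}\qquad(z_0\le z\le BL^3).\tag{4.6}$$
If $\Theta/L^2\to\infty$, then (4.1) and (4.6) show that every $\psi_\nu$ is $o(L)$ on a range. By (3.4), $D(t)-pt=o(L)$. This proves the last assertion.

*The first scale.* The functions $g_\delta$, $\delta\ge0$, are bounded in $C^2$ and satisfy $g_\delta'^2\le9\pi^2g_\delta$. We also use the inequality
$$(g_\delta-\beta^3)_+\ge g_{\delta+\beta}\qquad(\beta\ge0).\tag{4.7}$$
For small $c_1$, Lemma 4.2(a) applies at scale $L^2$ to $\phi=2c_1g_0(x)/(1+\tau)$, and (4.5) gives $\mathcal M(z_0,\Phi)\le K\sqrt L$. In view of (4.6), on $[L^2,L^2+P]$ we obtain
$$U\le\mathcal M(L^2)+KL^{3/4}-c_1Lg_0.$$
Since also $U\le\mathcal M(L^2)$ there, (4.7) gives (4.4) for $\Theta=L^2$.

*Doubling.* Suppose that the inequality in (4.4) holds at scale $\Theta$ with some $\delta$. Let $\Theta'\in[\Theta,2\Theta]$ be a scale, and put $\Lambda'=L^3/\Theta'$. For $\phi=c_1g_\delta(x)/\tau$ we have $\mathcal M(\Theta,\Phi)\le\mathcal M(\Theta)$. On $[\Theta',\Theta'+P]$ we have $\Phi\ge c_1\Lambda'g_\delta-K$. Lemma 4.2(a) and (4.3) therefore give, on that interval,
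$$U\le\mathcal M(\Theta')+K\Lambda^{3/4}-c_1\Lambda'g_\delta.$$
By (4.7), the inequality holds at scale $\Theta'$ with $\delta+K\Lambda^{-1/12}$ in place of $\delta$. The constant does not depend on $\delta$. The increments form a geometric progression, whose sum is bounded by a multiple of its last term. ∎

## 5. The asymptotic shape of the waves

We consider two cases, and define a profile $u=u_\nu$ in each:

- (I) $\Theta/L^2\to\infty$ and $\Theta/L^3\to0$, with $u(x,\tau)=-\|x\|^2/(4\kappa\tau)$;
- (II) $\Theta=L^3$, with $u(x,\tau)=\dfrac{\sigma^2}{2\kappa}\log\vartheta(x,\sigma^2\tau)$.

Thus $-2\kappa\tau u_x$ equals $\operatorname{saw}(x,0)$ in case (I) and $\operatorname{saw}(x,\sigma^2\tau)$ in case (II).

Different waves have independent phases in the following sense. If $\nu\ne\nu'$ and $(a,a')$ is a fixed nonzero pair of integers, then $|a/P_\nu+a'/P_{\nu'}|\ge c/L^2$ for large $L$. By Weyl's criterion, in both cases and on every range,
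$$(t/P_\nu,\ t/P_{\nu'})\text{ is asymptotically uniformly distributed modulo }1.\tag{5.1}$$

**Lemma 5.1.** In both cases there are numbers $C=C_\nu(L)$ such that, on every range,
$$\psi(t)=C+\Lambda u(t/P,t/\Theta)+o(\Lambda)\quad\text{uniformly},\tag{5.2}$$
$$\int_{b\Theta}^{B\Theta}\psi'^2\,dt=\Theta\varepsilon^2\Big(\int_b^B\!\!\int_0^1u_x^2\,dx\,d\tau+o(1)\Big).\tag{5.3}$$

**Proof.** Since $z(t)=t+o(L)$, it suffices for (5.2) to prove the same expansion for $U(z)$, with $z$ in place of $t$.

*Case (I).* Take $C=\mathcal M(\Theta)$. Fix $\beta>0$. Choose a smooth periodic function $g$ that vanishes near the integers and satisfies $|g'|\le1$ and $\big|g(x)-\|x\|\big|\le\beta$. The function
$$\phi(x,\tau)=\frac{g(x)^2}{4\kappa(\tau+\beta)}$$
satisfies the condition of Lemma 4.2(b). For a sufficiently small fixed $\tau_0\in(0,b)$, Lemma 4.3 at scale $\tau_0\Theta$ gives $\mathcal M(\tau_0\Theta,\Phi)\le\mathcal M(\tau_0\Theta)$ for large $L$. By (4.3), the right side is $C+o(\Lambda)$. Hence $U+\Phi\le C+o(\Lambda)$ on the range. Letting $\beta\to0$ gives the upper bound in (5.2).

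For the lower bound, fix any $\tau_0\in(0,b)$, and let $z^*$ maximize $U$ on $[\tau_0\Theta,\tau_0\Theta+P]$. Then $U(z^*)=C+o(\Lambda)$, and $\|z^*/P\|\to0$ by Lemma 4.3. Every $z=\tau\Theta$ in the range can be written as $z^*+n(P+a)$, where
$$n=(\tau-\tau_0)\Theta/P+O(1),\qquad|na|\le P\big(\|z/P\|+o(1)\big).$$
In particular $a=O(\varepsilon)$, and so $La^2=o(\Lambda)$. Lemma 4.1, with $\delta\to0$ sufficiently slowly, gives
$$U(z)\ge C-\frac{\Lambda\|z/P\|^2}{4\kappa(\tau-\tau_0)}-o(\Lambda).$$
Letting $\tau_0\to0$ proves (5.2).

Now substitute this expansion in (3.7). We have $u_\tau=\kappa u_x^2$ almost everywhere and $L\Lambda=\Theta\varepsilon^2$, and the error in (3.7) is $O(L\sqrt\Lambda)$. This gives (5.3).

*Case (II).* Here $\Lambda=1$. For $0\le x\le2$ put
$$v_L(x,\tau)=U\big(P(\lfloor\tau L^3/P\rfloor+x)\big)-\mathcal M(L^3).$$
For $0\le x<1$, this substitution carries $dx\,d\tau$ to $dz/L^3$. On compact intervals of $\tau>0$, the functions $v_L$ are bounded, by (4.1) and (4.3). Lemma 3.1, (3.3) and the bound on $U''$ give
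$$\sup_\tau\int|\partial_xv_L|^2dx+\iint|\partial_x^2v_L|^2dx\,d\tau\le K.\tag{5.4}$$

By (3.6), $|U(z+P)-U(z)|\le K(|y-p|^2+E)$. Averaging as in Lemma 4.1 and using (3.3), we get
$$|U(z+nP)-U(z)|\le K\sqrt\delta+K\sqrt\beta/\delta\qquad(nP\le\beta L^3,\ \ L^{-2}\le\beta\le1).$$
The functions $v_L$ are therefore asymptotically equicontinuous. Along a subsequence they converge locally uniformly, for all $\nu$ at once, to continuous functions $v$ of period 1 in $x$. By (5.4) and interpolation, $\partial_xv_L\to v_x$ in $L^2_{\rm loc}$. Passing to the limit in (3.6) gives, in the sense of distributions,
$$v_\tau=\kappa v_x^2+\tfrac12\sigma^2v_{xx}.\tag{5.5}$$
The details are in Appendix B.

By (5.4), both terms on the right of (5.5) lie in $L^2_{\rm loc}$. The chain rule thus applies to $Z=\exp(2\kappa v/\sigma^2)$ and gives $Z_\tau=\frac12\sigma^2Z_{xx}$. In particular, $\int_0^1Z\,dx$ is constant.

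For $\tau\le1$, estimate (4.1) at scale $\tau L^3$ gives $|v(x,\tau)-v(x',\tau)|\le K\tau^{-1}|x-x'|^{1/2}$, with $K$ independent of $\tau$. Hence $\max_xZ\le K\tau^{-2}\int_0^1Z\,dx$. Lemma 4.3 then yields
$$Z(x,\tau)\le K\tau^{-2}\exp\{-c\,g_\delta(x)/\tau\},\qquad\delta=K\tau^{1/12}.$$
As $\tau\to0$, the mass of $Z$ therefore concentrates at the integers. Comparing Fourier coefficients shows that $Z$ is a multiple of $\vartheta(x,\sigma^2\tau)$.

Thus $v-u$ is constant, and the constant is fixed by $\max_xv(x,1)=0$. The limit does not depend on the subsequence, which proves (5.2). Finally, $y\to p$ and $d\to p$ uniformly on ranges, by (3.3) and (3.1). So $z'\to1$, and (5.3) follows from the strong convergence of $\partial_xv_L$. ∎

## 6. Proof of the main result and its consequences

**Proof of Theorem 1.2.** In either case of Section 5, put
$$d_i^*(t)=p_i+\varepsilon\sum_\nu\frac{\kappa_\nu p_i}{m_i-\zeta_\nu}\,\partial_xu_\nu(t/P_\nu,t/\Theta).$$
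By (5.2) and (3.4), the integral of $d-d^*$ over any subinterval of a window is $o(\Lambda)$, uniformly on a range. Integration by parts then gives
$$\int_{W(t)}(d_i-d_i^*)f\,ds=o(L\varepsilon^2)\tag{6.1}$$
whenever the supremum of $|f|$ and the variation of $f$ on $W(t)$ are $O(\varepsilon)$.

Take $f=d_i^*-p_i$ and sum over consecutive windows. By (5.3) and (3.4), the squared weighted norms of $d-p$ and $d^*-p$ on a range differ by $o(\Theta\varepsilon^2)$. Expanding the square, we obtain
$$\int_{b\Theta}^{B\Theta}|d-d^*|^2=o(\Theta\varepsilon^2).\tag{6.2}$$

To pass from a range to a single window, put
$$G(t)=\sum_im_iR(y_i(t),p_i)+\int_{W(t)}\sum_iR(d_i,d_i^*)\,ds,\qquad h(\tau)=\frac12\sum_\nu\kappa_\nu\int_0^1(\partial_xu_\nu)^2dx.$$
We have
$$R(d_i,p_i)=R(d_i,d_i^*)+R(d_i^*,p_i)+(d_i-d_i^*)\log(d_i^*/p_i).$$
Together with (6.1) and (3.4), this gives, uniformly on a range,
$$H(t)=G(t)+L\varepsilon^2\,[h(t/\Theta)+o(1)].\tag{6.3}$$

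By (6.2) and (4.2), the mean of $G$ over a range is $o(L\varepsilon^2)$. For each small fixed $\beta>0$ there is therefore a point $t'\in[t-\beta\Theta,t]$ with $G(t')=o(L\varepsilon^2)$. Since $H(t)\le H(t')$, $G\ge0$ and $h$ is continuous, (6.3) implies that $G(t)=o(L\varepsilon^2)$ uniformly on every range. By (3.2) and (6.3), also
$$\int_t^{t+L}|d-y|^2\le K[H(t)-H(t+L)]=o(L\varepsilon^2).$$
Two windows cover $[t,t+L]$, so $\int_t^{t+L}|y-d^*|^2=o(L\varepsilon^2)$. By the properties of $\operatorname{saw}$ listed in Section 1.3, we may replace $d^*$ here by $\widetilde y$.

Now let $t=t(L)$ be as in the theorem. Passing to subsequences, assume that $t/L^3$ has a limit in $[0,\infty]$. If the limit is 0, use case (I) with $\Theta=t$. If it is finite and positive, use case (II).

If the limit is infinite, then for every fixed $\tau$,
$$LH(t)\le LH(\tau L^3)=h(\tau)+o(1),$$
where $h$ is the function of case (II). Since $h(\tau)\to0$ as $\tau\to\infty$, we get $H(t)=o(1/L)$. By (3.3), the root mean square of $y-p$ on $[t,t+L]$ is $o(1/L)$. The same holds for $\widetilde y-p$, because $L^2/t=o(1/L)$. ∎

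**Proof of Corollary 1.3.** Put $\varepsilon=L^2/t$. By Theorem 1.2 and (1.3), the function $\rho_j/\bar\rho_j-1$ differs from
$$\Omega(s)=\frac{L^2}{2s}\sum_\nu c_{j,\nu}\operatorname{saw}(s/P_\nu,0)$$
by $o(\varepsilon)$ in root mean square on $[t,2t]$. The sawtooth has mean 0 and mean square $1/12$. Hence (5.1) gives
$$\frac1t\int_t^{2t}\Omega^2=\Big(\frac1{96}\sum_\nu c_{j,\nu}^2+o(1)\Big)\varepsilon^2.$$

Let $f$ be monotone. Truncating it at $\pm\sup|\Omega|$ can only bring it closer to $\Omega$, so we may assume that $|f|\le K\varepsilon$. The integral of $\Omega$ over any subinterval of $[t,2t]$ is $O(\varepsilon L)$. Integration by parts gives $\int\Omega f=O(\varepsilon^2L)$. Therefore
$$\int_t^{2t}(\Omega-f)^2\ge\int_t^{2t}\Omega^2-o(t\varepsilon^2),$$
and $f=0$ attains this bound.

Finally, the vectors in (3.4) span the vectors with zero sum, and this remains true in the limit $p=\alpha$. So all $c_{j,\nu}$ vanish exactly when $\lambda_{i,j}m_i$ does not depend on $i$. ∎

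**Proof of Corollary 1.4.** By Theorem 1.2 and (3.4), $X(t)\sim\Gamma L^2/t$ along every sequence with $t/L^2\to\infty$ and $t/L^3\to0$. Also $X(t)=O(1/L)$ when $t/L^3$ is bounded away from 0. These two facts give the first assertion.

Further, $X(t)=o(1/L)$ when $t/L^3\to\infty$, while
$$L^2X(\tau L^3)^2\to\frac1{4\tau^2}\sum_\nu\frac1{\kappa_\nu}\int_0^1\operatorname{saw}(x,\sigma_\nu^2\tau)^2dx.$$
The right side tends to infinity as $\tau\to0$. This gives the second assertion. ∎

## Appendix A

**Proof of Lemma 4.2.** For functions $F$ and $\omega$ on $\mathbb R^r$, consider
$$J(t)=\omega(A(t))\,e^{F(A(t))}+\int_{W(t)}e^{F(D(s))}ds.$$
Then
$$e^{-F(A)}J'=\nabla\omega\cdot y+\omega\nabla F\cdot y+Y-e^{F(D)-F(A)}.$$
Use $e^x\ge1+x$, and expand $F(D+\mathbf L)=F(A+My)$ about $A$. This gives
$$e^{-F(A)}J'\le\sum_i\big[1-(m_i-\omega)\partial_iF\big]y_i+F(D+\mathbf L)-F(D)-1+K\big(|\nabla\omega|+\sup|\nabla^2F|\big).\tag{A.1}$$
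Here $\omega$ and the first derivatives are taken at $A$, and the supremum is over the segment from $A$ to $A+My$.

Write $\bar m_i=m_i-\zeta$ and $s=\Phi'(\widehat z)$. Recall that $\widehat z=z+P+O(1)$. With the derivatives of $\phi$ taken at $(z/P,z/\Theta)$,
$$s=\varepsilon\phi_x+O(\varepsilon/L),\qquad\Phi''=O(\varepsilon/L),\qquad\Phi(z+P)-\Phi(z)=\varepsilon^2\phi_\tau+O(\varepsilon^2/L).$$

(a) Take $F=\ell+\Phi\circ\eta$ and $\omega=\zeta+\kappa\Phi'\circ\eta$. If $c_0$ is small, then $\omega\in[c,K]$. We have
$$\partial_iF=\frac{\bar m_i+\kappa s}{\bar m_i^2},\qquad m_i-\omega=\bar m_i-\kappa s.$$
So the sum in (A.1) equals $\kappa\eta(y)s^2$. Choose $K_0\ge\sup\kappa\eta(y)$. The right side of (A.1) is then at most
$$\varepsilon^2(\phi_\tau+K_0\phi_x^2)+K\varepsilon/L\le K\varepsilon/L.$$

Subtract $K_1z/\Theta$ from $\Phi(z)$, where $K_1$ is a large constant. This lowers the bound by $(K_1+o(1))\varepsilon/L$ and changes $\Phi$ by $O(1)$. After this modification $J$ is nonincreasing.

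It remains to compare $J$ with $\mathcal M$. The function $z(\cdot)$ maps $W(t)$ onto $[z,z+P-\Delta]$. The function $U+\Phi$ satisfies (4.1), so it is at least $\mathcal M(z,\Phi)-K$ on a subinterval of length $cL\Lambda^{-2}$. Hence
$$cL\Lambda^{-2}e^{\mathcal M(z(t),\Phi)}\le J(t)\le KLe^{\mathcal M(z(t),\Phi)}.\tag{A.2}$$
This proves (a), and with it (4.3).

(b) The factor $\eta(y)$ need not be uniformly close to 1, so we remove it by a correction. Define
$$\gamma(v)=\kappa\sum_i\frac{v_i}{\bar m_i^3}-b_0\eta(v),\qquad b_0=\kappa\sum_i\frac{p_i}{\bar m_i^3}.$$
Then $\gamma(p)=0$ and $\gamma(\mathbf L)=1$. Let $z(t_1)=z_1$ and $\gamma_1(v)=\gamma(v-D(t_1))$. By (4.1) and (4.3), every $\psi_\nu$ oscillates by $O(\Lambda)$ on a range. It follows from (3.4) that $\gamma_1=O(\Lambda)$ at all points that occur in $J$ and in (A.1).

With $\Phi$ and its derivatives evaluated at $\eta(v)$, take
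$$F=\ell+\Phi+\kappa\Phi'^2\gamma_1,\qquad\omega=\zeta+\kappa s_1,\qquad s_1=\Phi'+2\kappa\Phi'\Phi''\gamma_1-b_0\kappa\Phi'^2.$$
At $A$ we have $s_1=s+O(\varepsilon^2)$ and
$$\partial_iF=\frac1{\bar m_i}+\frac{\kappa s_1}{\bar m_i^2}+\frac{\kappa^2s^2}{\bar m_i^3},\qquad\text{so that}\qquad(m_i-\omega)\partial_iF=1+O(\varepsilon^3).$$
Since $\Phi'''=O(\varepsilon/L^2)$, both $\nabla\omega$ and $\nabla^2F$ are $O(\varepsilon/L)=o(\varepsilon^2)$. Since $\Phi'(z+P)^2-\Phi'(z)^2=O(\varepsilon^3/L)$ and $\gamma(\mathbf L)=1$, we also have
$$F(D+\mathbf L)-F(D)-1=\varepsilon^2(\phi_\tau+\kappa\phi_x^2)+o(\varepsilon^2).$$

Replace $\phi$ by $\phi-\beta\tau$, with $\beta>0$ fixed. Then $J$ is nonincreasing for large $L$. The correction to $F$ is $O(\varepsilon^2\Lambda)$, so the argument for (A.2) gives $\log(J/L)=\mathcal M(z,\Phi)+o(\Lambda)$. Letting $\beta\to0$ proves (b). ∎

## Appendix B

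**Proof of relation (5.5).** Let $\phi(x,\tau)$ be smooth, of period 1 in $x$, and compactly supported in $\tau>0$. Put $\Phi(z)=\phi(z/P,z/L^3)$. Multiply (3.6), with $a=0$, by $\Phi(z)/P$, and integrate in $z$. Double integrals below are over $0\le x\le1$, $\tau>0$.

On the range concerned, $y$ and $d$ tend uniformly to $p$, and so $\Delta\to\zeta$. By (4.2),
$$\frac1P\int|y'|\,dt+\frac1P\int|U''|\,dz\le K.\tag{B.1}$$

The left side of (3.6) gives
$$\frac1P\int[U(z)-\mathcal M(L^3)]\,[\Phi(z-P)-\Phi(z)]\,dz\to-\iint v\phi_\tau.$$

In the first term on the right, $\ell(y)^2/\eta(y)=\eta(d)U'(z)^2+o(|y'|)$ uniformly. By (B.1) and the strong convergence of $\partial_xv_L$, this term tends to $\kappa\iint v_x^2\phi$.

In the third term, (B.1) allows us to replace $\Delta$ by $\zeta$. It also allows us to remove the shift in the argument of $U''$, because a shift by $P+O(1)$ changes $\Phi$ by $O(1/L)$. After two integrations by parts, the limit is $\frac12\zeta^2\iint v\phi_{xx}$.

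In the second term, $z(t)=t+o(L)$ and (B.1) allow us to replace $\Phi(z)\,dz$ by $\Phi(t)\,dt$. By (3.1) and (3.4),
$$\sum_im_i(y_i-p_i)=\sum_{\nu'}\kappa_{\nu'}\psi_{\nu'}'+O(|y'|).$$
Integrate by parts, substitute this relation, and integrate by parts again. The $O(|y'|)$ term contributes $O(1/L)$, and we are left with
$$\sum_{\nu'}\kappa_{\nu'}\int\phi_{xx}(\tau L^3/P_\nu,\tau)\,v_{\nu'}(\tau L^3/P_{\nu'},\tau)\,d\tau+o(1).$$
The terms with $\nu'\ne\nu$ tend to 0 by (5.1), since $\phi_{xx}$ has mean zero in $x$. The remaining term tends to $\kappa\iint v\phi_{xx}$. Since $\frac12\zeta^2+\kappa=\frac12\sigma^2$, relation (5.5) follows. ∎
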